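\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\vC}{\bm{C}}
\newcommand{\vE}{\bm{E}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\VV}{\bm{\mathcal{V}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\bMM}{\bm{\mathsf{M}}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\MR}{\mathsf{MR}}
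\newcommand{\PMR}{\mathsf{PMR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nF}[1]{\lVert#1\rVert_{\mathrm{F}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{Quasi-optimality of the pseudo-minimal residual method\\ for dissipative Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-minimal residual (PMR) method of Lund and Palitta for Lyapunov equations is designed to imitate the minimal residual (MR) method at the cost of a Galerkin method. The existing analysis bounds the distance between two auxiliary matrices, but does not compare the residuals. We show that, if the field of values of the coefficient matrix $A$ lies in the open left half-plane, the Frobenius norm of the PMR residual is within an explicit factor of the minimal one, uniformly in the iteration and in the block size. For Hermitian negative definite $A$ with condition number $\kappa\ge3$, the worst-case factor is exactly $(\kappa+3)/\sqrt{8(\kappa+1)}$, for every block size and every iteration after the first. For Hermitian negative definite $A$ and a constant term of rank one, each step reduces the PMR residual by a larger proportion than the corresponding step reduces the MINRES residual, so that convergence is monotonic. Monotonicity can fail for block size two. All results are for the non-restarted method in exact arithmetic.
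\end{abstract}

\noindent\textbf{Keywords:} Lyapunov equation, block Krylov subspace, minimal residual method, quasi-optimality.

\smallskip
\noindent\textbf{Novelty statement:} For dissipative coefficients, the comparison between PMR and MR is carried from the modification matrices to the residuals. The best constant is found for Hermitian coefficients with $\kappa\ge3$.

\section{Introduction}\label{sec:intro}
This paper concerns projection methods for the Lyapunov equation
\begin{equation}\label{eq:lyap}
AX+XA^*+\vC\vC^*=0,
\end{equation}
with $A\in\C^{n\times n}$ and $\vC\in\C^{n\times r}$ of full column rank. Boldface letters denote vectors and block vectors. We write $R(X):=AX+XA^*+\vC\vC^*$ for the residual, $\langle X,Y\rangle:=\tr(X^*Y)$ for the Frobenius inner product, and $W(\cdot)$ for the field of values. Applications of \eqref{eq:lyap} in control and in discretized differential equations, together with the available solvers, are surveyed in \cite{Sim16,Sim26}.

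We assume throughout that $A$ is \emph{dissipative}, that is, $W(A)$ lies in the open left half-plane. Equivalently, for some $\alpha\in[0,\pi/2)$,
\begin{equation}\label{eq:sector}
W(-A)\subset\Sigma_\alpha:=\{z\ne0:|\arg z|\le\alpha\}.
\end{equation}
We set
\[
\gamma:=\max\Big\{1,\frac1{2\cos^2\alpha}\Big\},
\]
so that $\gamma=1$ whenever $\alpha\le\pi/4$. For Hermitian $A$ we take $\alpha=0$.

Let $\VV_m$ be an orthonormal basis of $\KK_m:=\range[\vC,A\vC,\dots,A^{m-1}\vC]$. A projection method selects an approximation of the form $\VV_mY\VV_m^*$. The Galerkin method does so by solving a small Lyapunov equation. Its convergence was analyzed by Simoncini and Druskin \cite{SimD09}, and its residual was expressed through rational functions by Beckermann \cite{Bec11} and, for blocks, by Casulli and Robol \cite{CasR24}. The minimal residual (MR) method \cite{HuR92,LinS13} minimizes $\nF{R(\VV_mY\VV_m^*)}$. It needs a costly matrix least-squares solve, and its iterates may be indefinite \cite{PalS20}.

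Building on the modified block Krylov methods of \cite{FroLS20}, Lund and Palitta \cite{LunP24} introduced the pseudo-minimal residual (PMR) method, which adds a low-rank term to the coefficient of the small Galerkin equation. They write both PMR and MR as modifications of the Kronecker form of that equation. Their main result, \cite[Theorem~1]{LunP24}, bounds the distance between the two modification matrices in terms of an eigendecomposition of $\VV_m^*A\VV_m$. It is the closest earlier work, and we know of no later comparison of the two methods. It contains no bound on the ratio of the residuals, and \cite[Example~5]{LunP24} points to the need for a more precise indicator. Monotonic convergence, one of the aims of the method, is observed in \cite{LunP24} but not proved.

Our main results compare the residuals directly. If $\theta_m$ is the largest principal angle between $\KK_m$ and $A\KK_m$, then
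\[
\nF{R_m^\PMR-R_m^\MR}\le\sqrt\gamma\,\tan\theta_m\,\nF{R_m^\MR},
\]
and $\tan\theta_m$ is bounded in terms of $A$ alone. If $A$ is Hermitian with condition number $\kappa\ge3$, then
\[
\nF{R_m^\PMR}\le\frac{\kappa+3}{\sqrt{8(\kappa+1)}}\,\nF{R_m^\MR},
\]
and this constant is best possible for each $m\ge2$ and $r\ge1$.

Section~\ref{sec:framework} treats PMR as a Petrov--Galerkin method and derives a lower bound for the MR residual. In Section~\ref{sec:main} we sharpen the estimate of \cite{LunP24} on its own terms, prove the two bounds above, and study their sharpness. Section~\ref{sec:mono} proves monotonic convergence for Hermitian $A$ and $r=1$. Section~\ref{sec:examples} gives two examples that mark the limits of the results, and Section~\ref{sec:conclusions} lists what remains open.

\section{Petrov--Galerkin framework}\label{sec:framework}
We assume that the first $m$ steps of the block Arnoldi process do not break down, so that $\dim\KK_{m+1}=(m+1)r$ and
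\begin{equation}\label{eq:arnoldi}
A\VV_m=\VV_m\HH_m+\bm V_{m+1}H_{m+1,m}\vE_m^*,\qquad \HH_m=\VV_m^*A\VV_m,\quad\vE_m=\ve_m\otimes I_r.
\end{equation}
By \eqref{eq:sector}, $W(-\HH_m)\subset\Sigma_\alpha$, and $\HH_m$ is nonsingular. Define
\[
\JJ_m:=(A\VV_m)^*A\VV_m-\HH_m^*\HH_m=\vE_mH_{m+1,m}^*H_{m+1,m}\vE_m^*,\qquad \MM_m:=\HH_m^{-*}\JJ_m.
\]
The PMR approximation of \cite{LunP24} is $X_m^\PMR=\VV_mY\VV_m^*$, where
\begin{equation}\label{eq:pmr}
(\HH_m+\MM_m)Y+Y(\HH_m+\MM_m)^*+\VV_m^*\vC\vC^*\VV_m=0.
\end{equation}
We denote the two residuals by $R_m^\PMR$ and $R_m^\MR$. Since MR solves a linear least-squares problem,
\begin{equation}\label{eq:pyth}
\nF{R_m^\PMR-R_m^\MR}^2=\nF{R_m^\PMR}^2-\nF{R_m^\MR}^2.
\end{equation}

For linear systems, the modification $\MM_m$ turns block FOM into block GMRES; see \cite{FroLS20}. The following is the two-sided form of this fact.

\begin{lemma}\label{lem:pg}
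A matrix $Y$ solves \eqref{eq:pmr} if and only if $(A\VV_m)^*R(\VV_mY\VV_m^*)\,A\VV_m=0$.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:pmr} by $\HH_m^*$ on the left and by $\HH_m$ on the right. Then use $\HH_m^*(\HH_m+\MM_m)=(A\VV_m)^*A\VV_m$ and $\vC=\VV_m\VV_m^*\vC$.
\end{proof}

We therefore work in a basis adapted to the test space. Let $[\vQ,\vQ_\perp]$ be unitary with $\range\vQ=A\KK_m$, and put
\[
T:=-\vQ^*A^{-1}\vQ,\qquad B:=-\vQ_\perp^*A^{-1}\vQ.
\]
For $\bm y=A^{-1}\vQ\vx$ we have $\vx^*T\vx=-\overline{\bm y^*A\bm y}$. Hence $W(T)\subset\Sigma_\alpha$, and we may define $U:=BT^{-1}$. Now $\KK_m=\range(A^{-1}\vQ)=\range(\vQ+\vQ_\perp U)$, and \eqref{eq:arnoldi} gives $A\KK_m=\range(\VV_m+\bm V_{m+1}H_{m+1,m}\vE_m^*\HH_m^{-1})$. The largest principal angle between these two spaces thus satisfies
\begin{equation}\label{eq:theta}
\tan\theta_m=\norm{U}_2=\norm{H_{m+1,m}\vE_m^*\HH_m^{-1}}_2.
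\end{equation}

The matrices $\VV_mY\VV_m^*$ are exactly the matrices $X=A^{-1}\vQ D\vQ^*A^{-*}$ with $D\in\C^{mr\times mr}$. In the basis $[\vQ,\vQ_\perp]$,
\begin{equation}\label{eq:blocks}
AX+XA^*=-\begin{bmatrix}TD+DT^*&DB^*\\ BD&0\end{bmatrix}.
\end{equation}
By Lemma~\ref{lem:pg}, PMR corresponds to $TD+DT^*=\vQ^*\vC\vC^*\vQ$. This equation has a unique solution, which is Hermitian. In the same basis, therefore,
\begin{equation}\label{eq:Rblocks}
R_m^\PMR=\begin{bmatrix}0&S\\ S^*&G\end{bmatrix},\qquad G=\vQ_\perp^*\vC\vC^*\vQ_\perp,
\end{equation}
for some matrix $S$. Let $\vrho_m:=(I-\vQ\vQ^*)\vC$ be the $m$th block GMRES residual for the linear system with matrix $A$, right-hand side $\vC$, and zero initial guess. We set
\[
g_m:=\nF{G}=\nF{\vrho_m^*\vrho_m},\qquad \sigma_m^2:=2\nF{S}^2=\nF{R_m^\PMR}^2-g_m^2.
\]

\begin{proposition}\label{prop:dual}
Let $Z$ be the solution of
\begin{equation}\label{eq:Z}
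T^*Z+ZT=SB+B^*S^*.
\end{equation}
Then $g_m\le\nF{R_m^\MR}$, and
\begin{align}
\sigma_m^4&\le\big(\sigma_m^2+\nF{Z}^2\big)\big(\nF{R_m^\MR}^2-g_m^2\big),\label{eq:dual1}\\
\nF{R_m^\PMR}^4&\le\big(\nF{R_m^\PMR}^2+\nF{Z}^2\big)\,\nF{R_m^\MR}^2.\label{eq:dual2}
\end{align}
Moreover,
\begin{equation}\label{eq:traceF}
4\re\tr\big((SU)^2\big)\le g_m^2.
\end{equation}
\end{proposition}
\begin{proof}
The difference $R_m^\MR-R_m^\PMR$ has the form \eqref{eq:blocks}. So $R_m^\MR$ also has the $(2,2)$ block $G$, and its other three blocks have total squared norm $\nF{R_m^\MR}^2-g_m^2\ge0$. For $t\in\{0,1\}$ let
\[
\Omega_t:=\begin{bmatrix}-Z&S\\ S^*&tG\end{bmatrix}.
\]
The inner product of $\Omega_t$ with \eqref{eq:blocks} is $\langle T^*Z+ZT-SB-B^*S^*,D\rangle=0$. Hence
\[
\langle\Omega_t,R_m^\MR\rangle=\langle\Omega_t,R_m^\PMR\rangle=\sigma_m^2+tg_m^2.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:dual2} for $t=1$. For $t=0$ it is applied to the three blocks other than the $(2,2)$ block, and gives \eqref{eq:dual1}.

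The columns of $\bm N:=\vQ_\perp-\vQ U^*$ are orthogonal to $\KK_m$. Thus $\bm N^*\VV_m=0$ and $\bm N^*\vC=0$, which imply $\bm N^*R_m^\PMR\bm N=0$. By \eqref{eq:Rblocks}, this says $G=US+(US)^*$. Consequently
\[
g_m^2=2\nF{US}^2+2\re\tr\big((US)^2\big)\ge4\re\tr\big((US)^2\big)=4\re\tr\big((SU)^2\big).\qedhere
\]
\end{proof}

The ranges of $\vQ$, $A^{-1}\vQ$ and $R_m^\PMR$ lie in $\KK_{m+1}$, so $T$ and $SB$ can be formed from the projected quantities. Proposition~\ref{prop:dual} thus gives a lower bound for the MR residual at the cost of one more Lyapunov equation of order $mr$.

\section{The distance between PMR and MR}\label{sec:main}
We begin with an estimate for Lyapunov equations that takes the place of the eigendecomposition used in \cite{LunP24}.

\begin{lemma}\label{lem:sector}
Let $T$ be any square matrix with $W(T)\subset\Sigma_\alpha$. If $T^*Z+ZT=T^*F_1+F_2T$, then
\[
\nF{Z}^2\le\gamma\big(\nF{F_1}^2+\nF{F_2}^2\big).
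\]
\end{lemma}
\begin{proof}
We first show that, for every $D$,
\begin{equation}\label{eq:split}
\nF{TD}^2+\nF{DT^*}^2\le\gamma\nF{TD+DT^*}^2.
\end{equation}
Let $D$ be Hermitian, and let $TD\vx=\lambda\vx$ with $\lambda\ne0$ and $\vx\ne0$. Then $D\vx\ne0$, and $\lambda\,\vx^*D\vx=(D\vx)^*T(D\vx)\in\Sigma_\alpha$. As $\vx^*D\vx$ is real, $\lambda$ or $-\lambda$ belongs to $\Sigma_\alpha$, so $\re\lambda^2\ge|\lambda|^2\cos2\alpha$. We sum over the eigenvalues and use Schur's inequality $\sum|\lambda|^2\le\nF{TD}^2$ to obtain
\[
\nF{TD+DT^*}^2=2\nF{TD}^2+2\re\tr\big((TD)^2\big)\ge2\big(1+\min\{0,\cos2\alpha\}\big)\nF{TD}^2=\frac2\gamma\nF{TD}^2.
\]
For general $D$, write $D=D_1+\mathrm iD_2$ with $D_1,D_2$ Hermitian. The left-hand side of \eqref{eq:split} is $2\sum_j\nF{TD_j}^2$ by the parallelogram law, and the right-hand side is $\gamma\sum_j\nF{TD_j+D_jT^*}^2$. This proves \eqref{eq:split}.

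Now let $D$ solve $TD+DT^*=Z$. Then
\[
\nF{Z}^2=\langle T^*Z+ZT,D\rangle=\langle F_1,TD\rangle+\langle F_2,DT^*\rangle
\le\big(\nF{F_1}^2+\nF{F_2}^2\big)^{1/2}\sqrt\gamma\,\nF{Z}.\qedhere
\]
\end{proof}

\subsection{The modification matrices}
Let $\bMM_m^\PMR$ be the matrix of the map $Y\mapsto\MM_mY+Y\MM_m^*$. Let $\bMM_m^\MR$ be the matrix of the map that sends $Y$ to the solution $Y'$ of $\HH_m^*Y'+Y'\HH_m=\JJ_mY+Y\JJ_m$. For real data these are the two Kronecker matrices compared in \cite{LunP24}. For complex data one factor of each Kronecker product is conjugated, as vectorization requires.

\begin{theorem}\label{thm:mod}
Under \eqref{eq:sector}, $\nF{\bMM_m^\MR-\bMM_m^\PMR}^2\le2\gamma\,mr\,\nF{\MM_m}^2$.
\end{theorem}
\begin{proof}
Since $\HH_m^*\MM_m=\JJ_m=\MM_m^*\HH_m$, the matrix $\Delta:=\MM_mY+Y\MM_m^*-Y'$ satisfies
\[
\HH_m^*\Delta+\Delta\HH_m=\HH_m^*(Y\MM_m^*)+(\MM_mY)\HH_m,
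\]
which is the matrix form of \cite[Lemma~2]{LunP24}. Lemma~\ref{lem:sector}, applied to $-\HH_m$, gives $\nF{\Delta}^2\le\gamma(\nF{Y\MM_m^*}^2+\nF{\MM_mY}^2)$. Now sum over $Y=\ve_i\ve_j^*$, $1\le i,j\le mr$.
\end{proof}

For comparison, let $\HH_m=P\diag(\lambda_i)P^{-1}$, and let $\norm{\cdot}_{\max}$ denote the largest modulus of an entry. With the constants specified in its proof, the bound of \cite[Theorem~1]{LunP24} is
\[
b_m=2m^3r^4\,\nF{P^{-1}}^4\,\norm{P^*\JJ_m}_{\max}^2\norm{P}_{\max}^2\,
\max_{i,j}\frac{(|\lambda_i|^2+|\lambda_j|^2)^2}{|\lambda_i\lambda_j|^2|\lambda_i+\lambda_j|^2}.
\]
Taking $i=j$ shows that the maximum is at least $\max_i|\lambda_i|^{-2}$. From $mr\le\nF{P}\nF{P^{-1}}$ we get $\norm{P}_{\max}\nF{P^{-1}}\ge1$. Since $P^*\JJ_m$ has at most $mr^2$ nonzero entries,
\[
\nF{\MM_m}^2\le mr^2\,\norm{P^{-1}}_2^2\,\norm{P^*\JJ_m}_{\max}^2\max_i|\lambda_i|^{-2}.
\]
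Together these give $b_m\ge2m^2r^2\nF{\MM_m}^2\,\nF{P^{-1}}^2/\norm{P^{-1}}_2^2$. So the bound in Theorem~\ref{thm:mod} is at most $\gamma b_m/(mr)$, and it does not need $\HH_m$ to be diagonalizable. For Hermitian $A$ and unitary $P$ it is at most $b_m/(mr)^2$, which is the bound of \cite[Corollary~1]{LunP24}.

\subsection{The residuals}
The same lemma controls the matrix $Z$ of Proposition~\ref{prop:dual}.

\begin{theorem}\label{thm:main}
Under \eqref{eq:sector},
\[
\nF{R_m^\PMR-R_m^\MR}^2\le\gamma\tan^2\theta_m\,\big(\nF{R_m^\MR}^2-g_m^2\big).
\]
In particular,
\begin{equation}\label{eq:ratio}
\nF{R_m^\PMR}\le\sqrt{1+\gamma\tan^2\theta_m}\;\nF{R_m^\MR},
\end{equation}
and for $\alpha\le\pi/4$ the factor equals $1/\cos\theta_m$.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{eq:Z} is $(SU)T+T^*(SU)^*$. By Lemma~\ref{lem:sector} and \eqref{eq:theta},
\[
\nF{Z}^2\le2\gamma\nF{SU}^2\le\gamma\tan^2\theta_m\,\sigma_m^2.
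\]
Then \eqref{eq:dual1} gives $\sigma_m^2\le(1+\gamma\tan^2\theta_m)(\nF{R_m^\MR}^2-g_m^2)$, an inequality that also holds when $\sigma_m=0$. Subtract $\nF{R_m^\MR}^2-g_m^2$ from both sides and use \eqref{eq:pyth}.
\end{proof}

By \eqref{eq:theta}, the factor in \eqref{eq:ratio} is a by-product of forming $\MM_m$. The angle $\theta_m$ is familiar from the geometric theory of linear solvers of Eiermann and Ernst \cite{EieE01}. For $r=1$ one has $\sin\theta_m=\norm{\vrho_m}_2/\norm{\vrho_{m-1}}_2$. So, if $r=1$ and $\alpha\le\pi/4$, PMR can be much worse than MR only at a step where GMRES nearly stagnates.

A standard estimate from that theory \cite{EieE01,Sta97} gives an a priori bound. Let $\nu(\cdot)$ denote the distance of the field of values from the origin.

\begin{corollary}\label{cor:apriori}
Under \eqref{eq:sector}, for all $m$ and $r$,
\[
\nF{R_m^\PMR}\le\sqrt{\frac{\gamma}{\nu(A)\,\nu(A^{-1})}}\;\nF{R_m^\MR}.
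\]
\end{corollary}
\begin{proof}
We have $1+\gamma\tan^2\theta_m\le\gamma/\cos^2\theta_m$ and
\[
\cos^2\theta_m=\min_{0\ne\vx\in\KK_m}\frac{\norm{\vQ^*\vx}_2^2}{\norm{\vx}_2^2}
\ge\min_{\vx\ne0}\frac{|\vx^*A\vx|}{\norm{\vx}_2^2}\cdot\frac{|\vx^*A\vx|}{\norm{A\vx}_2^2}\ge\nu(A)\,\nu(A^{-1}).\qedhere
\]
\end{proof}

\subsection{The Hermitian case}
For Hermitian $A$ with condition number $\kappa$, Corollary~\ref{cor:apriori} gives the factor $\sqrt\kappa$. To reach the best constant we use the constraint \eqref{eq:traceF} with a multiplier $\beta$. This reduces the problem to an inequality for $2\times2$ matrices. The symbol $\preceq$ denotes the Loewner order.

\begin{lemma}\label{lem:scalar}
Let $\kappa>1$ and $\phi(t):=(t-1)(\kappa-t)$. Let $(\omega,\beta)$ be one of the pairs
\[
\text{\rm(i)}\ \ \Big(\frac{(\kappa-1)^2}{8\kappa},\,0\Big),\qquad
\text{\rm(ii)}\ \ \Big(\frac{(\kappa-1)^2}{8(\kappa+1)},\,\frac{\kappa+3}{8(\kappa+1)}\Big).
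\]
Then for all $x,y\in[1,\kappa]$, with $\delta=\delta(x,y):=1-\beta(x+y)^2/(xy)$,
\[
\begin{bmatrix}\phi(y)&\delta\sqrt{\phi(x)\phi(y)}\\ \delta\sqrt{\phi(x)\phi(y)}&\phi(x)\end{bmatrix}\preceq\omega\,(x+y)^2I_2.
\]
\end{lemma}
\begin{proof}
(i) The eigenvalues of the matrix are $0$ and $\phi(x)+\phi(y)$. By concavity and the identity $(\kappa-1)^2t^2-4\kappa\phi(t)=((\kappa+1)t-2\kappa)^2$,
\[
\phi(x)+\phi(y)\le2\phi\Big(\frac{x+y}2\Big)\le\omega(x+y)^2.
\]

(ii) By symmetry we may assume $x\le y$. The identity
\[
(\kappa-1)^2(t+1)^2-8(\kappa+1)\phi(t)=\big((\kappa+3)t-(3\kappa+1)\big)^2
\]
shows that $\phi(t)\le\omega(t+1)^2$. Therefore
\begin{align*}
\omega(x+y)^2-\phi(y)&\ge\omega(x-1)(x+2y+1)\ge\omega(x-1)(y+3),\\
\omega(x+y)^2-\phi(x)&\ge\omega(y-1)(2x+y+1)\ge\omega(y-1)(y+3).
\end{align*}
Put $d:=(\kappa-1)/(\kappa+1)$, so that $\omega=(\kappa-1)d/8$ and $\beta=(2-d)/8$. The two left-hand sides are nonnegative. Since $\phi(t)\le(\kappa-1)(t-1)$ on $[1,\kappa]$, their product is at least $(d(y+3)/8)^2\phi(x)\phi(y)$. It remains to prove $|\delta|\le d(y+3)/8$. From $4\le(x+y)^2/(xy)\le y+3$ we obtain
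\[
\delta\le1-4\beta=\frac d2\le\frac{d(y+3)}8,\qquad
-\delta\le\beta(y+3)-1=\frac{d(y+3)}8+\frac{y+3}{2(\kappa+1)}-1\le\frac{d(y+3)}8.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:herm}
Let $A$ be Hermitian negative definite with condition number $\kappa>1$. For all $m$ and $r$,
\begin{equation}\label{eq:herm1}
\nF{R_m^\PMR}^2\le\Big(1+\frac{(\kappa-1)^2}{8\kappa}\Big)\nF{R_m^\MR}^2.
\end{equation}
If $\kappa\ge3$, then
\begin{equation}\label{eq:herm2}
\nF{R_m^\PMR}^2\le\Big(1+\frac{(\kappa-1)^2}{8(\kappa+1)}\Big)\nF{R_m^\MR}^2=\frac{(\kappa+3)^2}{8(\kappa+1)}\,\nF{R_m^\MR}^2.
\end{equation}
\end{theorem}
\begin{proof}
Multiplying $A$ by a positive number changes neither residual. We may thus assume that the spectrum of $-A^{-1}$ lies in $[1,\kappa]$. Choose $\vQ$ so that $T=\diag(t_i)$, where $t_i\in[1,\kappa]$, and write $\phi_i:=\phi(t_i)$. Since $\vQ^*A^{-2}\vQ=T^2+B^*B$,
\[
0\preceq\vQ^*\phi(-A^{-1})\vQ=\phi(T)-B^*B.
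\]
Hence $B=\Xi\,\phi(T)^{1/2}$ for some $\Xi$ with $\norm{\Xi}_2\le1$. The square matrix $F:=S\Xi$ satisfies $\nF{F}\le\nF{S}$, and
\[
Z_{ij}=\frac{F_{ij}\sqrt{\phi_j}+\overline{F_{ji}}\sqrt{\phi_i}}{t_i+t_j},\qquad (SU)_{ij}=\frac{F_{ij}\sqrt{\phi_j}}{t_j}.
\]
Let $(\omega,\beta)$ be either pair in Lemma~\ref{lem:scalar}. Applying that lemma to the vectors $(F_{ij},\overline{F_{ji}})^T$ gives
\begin{align*}
\nF{Z}^2-2\beta\re\tr\big((SU)^2\big)
&=\sum_{i,j}\frac{\phi_j|F_{ij}|^2+\phi_i|F_{ji}|^2+2\delta(t_i,t_j)\sqrt{\phi_i\phi_j}\,\re(F_{ij}F_{ji})}{(t_i+t_j)^2}\\
&\le\omega\sum_{i,j}\big(|F_{ij}|^2+|F_{ji}|^2\big)\le\omega\sigma_m^2.
\end{align*}
By \eqref{eq:traceF}, $\nF{Z}^2\le\omega\sigma_m^2+\frac\beta2g_m^2$. For pair (i) we always have $\beta/2\le\omega$. For pair (ii) this inequality reads $\kappa+3\le2(\kappa-1)^2$, which holds for $\kappa\ge3$. In both cases $\nF{Z}^2\le\omega\nF{R_m^\PMR}^2$, and \eqref{eq:dual2} completes the proof.
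\end{proof}

\begin{remark}\label{rem:general}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:herm} and of Corollary~\ref{cor:apriori} use only that $\VV_m$ has orthonormal columns and that its range contains that of $\vC$. With $\JJ_m:=(A\VV_m)^*A\VV_m-\HH_m^*\HH_m$, these results hold for every such space, including extended and rational Krylov spaces that contain the columns of $\vC$.
\end{remark}

\subsection{Sharpness}
In the extremal problems, $\vC$ is close to an eigenvector. PMR then behaves like the shifted GMRES method with collinear residuals of Frommer and Gl\"assner \cite{FroG98}, while MR behaves like GMRES applied to the shifted system itself.

\begin{proposition}\label{prop:limit}
Let $m\ge2$, let $\lambda_0,\dots,\lambda_m$ be distinct positive numbers, and let $\vw\in\mathbb R^m$ have no zero entry. Set
\[
\Lambda:=\diag(\lambda_1,\dots,\lambda_m),\qquad A:=-\diag(\lambda_0,\Lambda),\qquad\vu:=(\Lambda+\lambda_0I)^{-1}\Lambda\vw.
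\]
There are vectors $\vC=\vc_\varepsilon$, $\varepsilon>0$, for which the first $m$ Arnoldi steps do not break down and, as $\varepsilon\to0$,
\[
\frac{\nF{R_m^\PMR}}{\nF{R_m^\MR}}\to\frac{\norm{\vu}_2\norm{\vw}_2}{\vu^*\vw},\qquad\theta_m\to\angle(\vw,\Lambda\vw).
\]
\end{proposition}
\begin{proof}
Write $\C^{m+1}=\spn\{\ve_0\}\oplus\C^m$. Let $\vv:=\Lambda\vw$, let $\mathscr N$ be its orthogonal complement in $\C^m$, and define $\vf\in\mathbb R^m$ by
\[
f_j:=\Big(v_j\prod_{1\le k\le m,\;k\ne j}(\lambda_j-\lambda_k)\Big)^{-1}.
\]
For a function $h$, the number $\vv^*h(\Lambda)\vf$ is the divided difference $h[\lambda_1,\dots,\lambda_m]$. Hence the linearly independent vectors $\vf,\Lambda\vf,\dots,\Lambda^{m-2}\vf$ span $\mathscr N$, and
\[
\vu^*\vf=(-1)^{m-1}\prod_{j=1}^m(\lambda_j+\lambda_0)^{-1}\ne0.
\]
Take $\vc_\varepsilon:=\ve_0+\varepsilon(\lambda_0I-\Lambda)^{-1}\vf$. This vector has no zero entry, so there is no breakdown. From $(A+\lambda_0I)\vc_\varepsilon=\varepsilon\vf$ we get
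\[
\KK_m=\spn\{\vc_\varepsilon\}+\mathscr N,\qquad
R\Big(\frac{\vc_\varepsilon\vc_\varepsilon^*}{2\lambda_0}\Big)=\frac{\varepsilon}{2\lambda_0}\big(\vf\vc_\varepsilon^*+\vc_\varepsilon\vf^*\big).
\]
Let $\bm W_\varepsilon$ consist of $\vc_\varepsilon$ followed by a fixed basis of $\mathscr N$. After multiplication by $2\lambda_0/\varepsilon$, the attainable residuals are
\[
\widetilde R=\vf\vc_\varepsilon^*+\vc_\varepsilon\vf^*+AX+XA,\qquad X=\bm W_\varepsilon Y\bm W_\varepsilon^*.
\]
PMR is determined by $(A\bm W_\varepsilon)^*\widetilde R\,A\bm W_\varepsilon=0$, and MR by the normal equations $\bm W_\varepsilon^*(A\widetilde R+\widetilde RA)\bm W_\varepsilon=0$. Both are linear systems for $Y$ that depend continuously on $\varepsilon$. Since $\bm W_0$ has full rank, both are nonsingular at $\varepsilon=0$: the first by \eqref{eq:blocks}, which is valid for any subspace, and the second because $X\mapsto AX+XA$ is injective. So it suffices to solve them at $\varepsilon=0$.

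For $X=\vx\ve_0^*+\ve_0\vx^*$ with $\vx\in\mathscr N$, we have $\widetilde R=\vs\ve_0^*+\ve_0\vs^*$, where $\vs=\vf-(\Lambda+\lambda_0I)\vx$. As $\vx$ varies, $\vs$ runs through the hyperplane $\vu^*\vs=\vu^*\vf$ of $\C^m$. The PMR condition holds if $\Lambda\vs\perp\mathscr N$, that is, if $\vs$ is a multiple of $\vw$. The MR condition holds if $(\Lambda+\lambda_0I)\vs\perp\mathscr N$, that is, if $\vs$ is a multiple of $\vu$. Since $\vu^*\vw>0$, the solutions are
\[
\vs^\PMR=\frac{\vu^*\vf}{\vu^*\vw}\,\vw,\qquad\vs^\MR=\frac{\vu^*\vf}{\vu^*\vu}\,\vu.
\]
As $\nF{\widetilde R}=\sqrt2\norm{\vs}_2$, the first limit follows. The hyperplanes $\KK_m$ and $A\KK_m$ of $\C^{m+1}$ tend to those with normals $\Lambda\vw$ and $\vw$, which gives the second.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $m\ge2$ and $r\ge1$, and consider problems with Hermitian negative definite $A$.
\begin{enumerate}
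\item[\rm(a)] Over the problems with condition number $\kappa>1$, the supremum of $\nF{R_m^\PMR}/\nF{R_m^\MR}$ is at least $(\kappa+3)/\sqrt{8(\kappa+1)}$. Equality holds if $\kappa\ge3$.
\item[\rm(b)] For every $\theta\in(0,\pi/2)$ there is a sequence of problems with $\theta_m\to\theta$ and $\nF{R_m^\PMR}/\nF{R_m^\MR}\to1/\cos\theta$. Thus \eqref{eq:ratio} is sharp for $\alpha\le\pi/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $(A,\vc)$ by $(A\otimes I_r,\vc\otimes I_r)$ leaves $\kappa$ and $\theta_m$ unchanged. By Lemma~\ref{lem:pg} and the normal equations, it replaces each of the two residuals $R$ by $R\otimes I_r$. We may therefore take $r=1$ and use Proposition~\ref{prop:limit}.

(a) Choose $1=\lambda_1<\dots<\lambda_m=\kappa$. Let $\lambda_0\uparrow\kappa$ and $\vw\to\sqrt{\kappa+1}\,\ve_1+\sqrt2\,\ve_m$. Then $\vu\to\ve_1/\sqrt{\kappa+1}+\ve_m/\sqrt2$, so that
\[
\vu^*\vw\to2,\qquad\norm{\vw}_2^2\to\kappa+3,\qquad\norm{\vu}_2^2\to\frac{\kappa+3}{2(\kappa+1)}.
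\]
This proves the lower bound, and \eqref{eq:herm2} gives equality for $\kappa\ge3$.

(b) The set of pairs $(\Lambda,\vw)$ with $0<\lambda_1<\dots<\lambda_m$ and positive $\vw$ is connected. On it, $\angle(\vw,\Lambda\vw)$ comes arbitrarily close to both $0$ and $\pi/2$, so it takes the value $\theta$. Fix such a pair and let $\lambda_0\to\infty$. Then $\lambda_0\vu\to\Lambda\vw$, and the claim follows.
\end{proof}

The worst-case ratio thus grows like $\sqrt{\kappa/8}$. Symmetry of $A$ alone does not guarantee the close agreement between PMR and MR seen in the experiments of \cite{LunP24}.

\section{Monotonic convergence}\label{sec:mono}
In this section $A$ is Hermitian negative definite, $r=1$, and $\vC=\vc$, so that $\vrho_k$ is the MINRES residual. We set $R_0^\PMR:=\vc\vc^*$ and $\vrho_0:=\vc$. Our tools are bivariate residual polynomials, in the spirit of \cite{Bec11,Kre19}, and the classical link between MINRES, harmonic Ritz values, and Gauss--Radau quadrature; see \cite{Gau04,PaiPV95}.

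Let $\mu$ be the measure on $(0,\infty)$ with $\int h\,d\mu=\vc^*h(-A)\vc$. As there is no breakdown in the first $m$ steps, $\mu$ has at least $m+1$ support points. For $0\le k\le m$ we have $\vrho_k=p_k(-A)\vc$, where $p_k$ is the $k$th orthogonal polynomial for $x\,d\mu(x)$, normalized by $p_k(0)=1$. We use the following standard facts \cite{Gau04}. The zeros $x_{k,1}<\dots<x_{k,k}$ of $p_k$ are positive and simple. They interlace, so that $x_{k,j}<x_{k-1,j}$ for $j<k$. Finally, there are weights $w_{k,j}>0$ such that the Gauss--Radau rule
\begin{equation}\label{eq:radau}
\int h\,d\mu=w_{k,0}\,h(0)+\sum_{j=1}^kw_{k,j}\,h(x_{k,j})
\end{equation}
holds for all polynomials $h$ of degree at most $2k$. The choice $h=p_k^2$ gives $w_{k,0}=\norm{\vrho_k}_2^2$.

Let $q$ be a nonconstant real polynomial with $q(0)=1$ and only positive zeros. Then $q(x)$ and $q(-x)$ are coprime, so there are unique real polynomials $a,b$ of degree less than $\deg q$ with $q(x)a(x)+b(x)q(-x)=1$. Replacing $x$ by $-x$ and using uniqueness shows that $a(x)=b(-x)$. We write $\widehat q:=b$. Thus $\deg\widehat q<\deg q$, and
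\begin{equation}\label{eq:bezout}
q(x)\widehat q(-x)+\widehat q(x)q(-x)=1,\qquad\widehat q(0)=\frac12,\qquad\widehat q(\xi)=\frac1{q(-\xi)}\ \text{ if }q(\xi)=0.
\end{equation}

\begin{proposition}\label{prop:formula}
Let $A$ be Hermitian negative definite and $r=1$. For $0\le k\le m$,
\[
\eta_k:=\frac{\nF{R_k^\PMR}^2}{\norm{\vrho_k}_2^2}=w_{k,0}+2\sum_{j=1}^k\frac{w_{k,j}}{p_k(-x_{k,j})^2}.
\]
\end{proposition}
\begin{proof}
For $k=0$ both sides equal $\norm{\vc}_2^2$. Let $k\ge1$. By \eqref{eq:bezout}, the polynomial $1-p_k(x)\widehat p_k(y)-\widehat p_k(x)p_k(y)$ vanishes on $x+y=0$. It therefore equals $(x+y)\sum_{i,j=0}^{k-1}\chi_{ij}x^iy^j$ for some coefficients $\chi_{ij}$. The matrix $X:=\sum_{i,j}\chi_{ij}(-A)^i\vc\vc^*(-A)^j$ has the form $\VV_kY\VV_k^*$, and
\[
R(X)=\vrho_k\vz^*+\vz\vrho_k^*,\qquad\vz:=\widehat p_k(-A)\vc.
\]
Since $\vrho_k\perp A\KK_k$, Lemma~\ref{lem:pg} shows that $R(X)=R_k^\PMR$. From \eqref{eq:radau} and \eqref{eq:bezout},
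\[
\vrho_k^*\vz=\frac{w_{k,0}}2,\qquad\norm{\vz}_2^2=\frac{w_{k,0}}4+\sum_{j=1}^k\frac{w_{k,j}}{p_k(-x_{k,j})^2}.
\]
Insert these values into $\nF{R_k^\PMR}^2=2\norm{\vrho_k}_2^2\norm{\vz}_2^2+2(\vrho_k^*\vz)^2$.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $A$ be Hermitian negative definite with condition number $\kappa$, and let $r=1$. For every step $m\ge1$ before breakdown,
\[
\frac{\nF{R_m^\PMR}}{\nF{R_{m-1}^\PMR}}<\frac{\norm{\vrho_m}_2}{\norm{\vrho_{m-1}}_2}\le\frac{\kappa-1}{\kappa+1}.
\]
\end{theorem}
\begin{proof}
Let $q:=p_{m-1}p_m$. Then $\deg\widehat q\le2m-2$, so \eqref{eq:radau} applies to $\widehat q$ for both $k=m-1$ and $k=m$. The nonzero nodes of both rules are zeros of $q$. By \eqref{eq:bezout},
\begin{equation}\label{eq:bridge}
2\int\widehat q\,d\mu=w_{k,0}+2\sum_{j=1}^k\frac{w_{k,j}}{p_{m-1}(-x_{k,j})\,p_m(-x_{k,j})},\qquad k\in\{m-1,m\}.
\end{equation}
Since $p_k(-x)=\prod_j(1+x/x_{k,j})$, interlacing gives $p_m(-x)>p_{m-1}(-x)>0$ for $x>0$. Comparing \eqref{eq:bridge} with Proposition~\ref{prop:formula}, once for each value of $k$, we find
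\[
\eta_m<2\int\widehat q\,d\mu\le\eta_{m-1}.
\]
This is the first inequality. For the second, let $a\le b$ be the extreme eigenvalues of $-A$. The polynomial $(1-2x/(a+b))\,p_{m-1}(x)$ is admissible in the $m$th MINRES step, and $|1-2x/(a+b)|\le(\kappa-1)/(\kappa+1)$ on $[a,b]$.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples are in closed form. The first shows that Theorem~\ref{thm:main} needs a factor of the size of $\gamma$. The second shows that Theorem~\ref{thm:mono} does not extend to blocks.

\begin{example}\label{ex:sector}
Let $\pi/4\le\alpha<\pi/2$, $\tau>0$, $m=r=1$, and
\[
A=-e^{\mathrm i\alpha}\begin{bmatrix}1&\tau\\ \tau&1+\tau^2\end{bmatrix},\qquad\vC=\ve_1.
\]
Then \eqref{eq:sector} holds and $\tan\theta_1=\tau$. For $X=\xi\,\ve_1\ve_1^*/(2\cos\alpha)$ we have $\nF{R(X)}^2=|1-\xi|^2+\gamma\tau^2|\xi|^2$. PMR selects $\xi=1/(1+\tau^2)$, and MR selects $\xi=1/(1+\gamma\tau^2)$. Hence
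\[
\frac{\nF{R_1^\PMR}^2}{\nF{R_1^\MR}^2}=1+\frac{(\gamma-1)^2}{\gamma}\,\frac{\tau^2}{(1+\tau^2)^2}.
\]
Letting $\tau\to0$ shows that $\gamma$ in \eqref{eq:ratio} cannot be replaced by any number below $\gamma-2+1/\gamma$. It is thus asymptotically optimal as $\alpha\to\pi/2$.
\end{example}

\begin{example}\label{ex:block}
Let $n=4$, $r=2$, $m=1$, and $\tau,\varepsilon>0$. Define
\[
T=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad
B=\begin{bmatrix}\tau&-\tau\\0&\varepsilon\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}1&0\\1&\varepsilon\end{bmatrix},
\]
and
\[
A=-\begin{bmatrix}T&B^*\\ B&I+BT^{-1}B^*\end{bmatrix}^{-1},\qquad
\vC=\begin{bmatrix}T\\ B\end{bmatrix}\Gamma.
\]
The matrix $A$ is real symmetric negative definite. We have $A\vC=-\vQ\Gamma$ with $\vQ=[\ve_1,\ve_2]$. So $[\vC,A\vC]$ is nonsingular, and $T$ and $B$ are the matrices of Section~\ref{sec:framework}. The PMR iterate is given by $TD+DT=T\Gamma\Gamma^*T$, and in \eqref{eq:Rblocks}
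\[
S=T\Gamma(B\Gamma)^*-DB^*,\qquad G=B\Gamma(B\Gamma)^*.
\]
As $\varepsilon\to0$, we have $B\Gamma\to0$, $\nF{\vC\vC^*}\to10$, and
\[
D\to\frac14\begin{bmatrix}2&3\\3&6\end{bmatrix},\qquad
S\to\frac\tau4\begin{bmatrix}1&0\\3&0\end{bmatrix},\qquad
\frac{\nF{R_1^\PMR}}{\nF{\vC\vC^*}}\to\frac{\sqrt5}{20}\,\tau.
\]
The first block PMR step can therefore increase the residual of the zero initial guess by an arbitrarily large factor.
\end{example}

\section{Conclusions and outlook}\label{sec:conclusions}
For dissipative $A$, the PMR residual stays within a factor of the minimal residual that depends on neither the iteration nor the block size. Every Frobenius-norm residual bound for MR therefore transfers to PMR, up to that factor. For Hermitian negative definite $A$ we have found the exact worst-case factor when $\kappa\ge3$ and $m\ge2$, and we have proved monotonic convergence when $r=1$.

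Several questions remain open. For $1<\kappa<3$ we have not found the exact constant: for $m\ge2$, Theorems~\ref{thm:herm} and~\ref{thm:sharp} place its square between $1+(\kappa-1)^2/(8(\kappa+1))$ and $1+(\kappa-1)^2/(8\kappa)$. For $\alpha>\pi/4$, the best coefficient of $\tan^2\theta_m$ in \eqref{eq:ratio} is determined only up to an additive error of less than $2$. It would also be useful to find conditions on $\vC$ that restore monotonicity for blocks, and to analyze the compress-and-restart variant of \cite{LunP24}.

\end{document}
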